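# Preconditioners of arbitrary order and linear cost for compact approximations of the Helmholtz equation in smooth media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-difference systems $Au=f$ for the Helmholtz equation with a smooth variable coefficient, including the sixth order 27-point scheme. The grid is periodic, with $N$ points and a dyadic step $h$. The medium may contain an absorbing layer, and the wavenumber $k$ may be as large as a fixed small multiple of $1/h$. We assume that the inverse of the discrete operator, normalized as $k^{-2}\nabla^2+V$, has norm $O(k^{2-\delta})$ for some $\delta>0$, and we prove this bound for nontrapping media at large $k$. For every $q>0$, $\theta>0$ and all sufficiently small $h$, we construct a preconditioner $M$ with $\|AM-I\|\le h^q$. In exact arithmetic its set-up takes $o(N)$ operations, and one application costs at most $2+\theta$ times as much as a multiplication by $A$. Thus, under these assumptions, the high-frequency system is solved to any algebraic accuracy in linear time, with a leading constant that depends only on the stencil.

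**Keywords:** Helmholtz equation · compact schemes · order of a preconditioner · marching · FFT · wave packets

## 1 Introduction

High order compact schemes make it possible to resolve short waves on relatively coarse grids. The main expense is then the solution of a large indefinite linear system. The model problem in this paper is
$$\nabla^2u+k^2V(x)u=f\quad\text{in }\mathbb R^d/\mathbb Z^d,\tag{1}$$
where $V$ is smooth, $\operatorname{Re}V>0$ and $\operatorname{Im}V\ge0$. Outgoing waves are removed by a layer in which $\operatorname{Im}V>0$.

Gryazin [12] proposed to measure a preconditioner by its *order*, the exponent $q$ for which the preconditioned matrix is $I+O(h^q)$. A positive order is stronger than the usual optimality, because the iteration count then falls as the system grows. He showed that, for fixed $k$ and in one dimension, the second order scheme preconditions the sixth order one with $q=2$. In three dimensions his estimate gives only order zero. Each application costs $O(N\log N)$ operations, and in his experiments the stationary iteration diverges on coarse grids when $k$ is large. Gryazin, Gonzales and Li [13] extend the method to variable media, with the positive order again established for a one-dimensional model.

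This leaves the question of which orders can be reached in several dimensions at high frequency, and at what price. We show that every order can be reached for little more than two matrix–vector products. The result, Theorem 1, is uniform for $1\le k\le\kappa_0/h$. It requires smooth coefficients and a bound on the inverse, which may exceed the nontrapping bound by a factor $k^{1-\delta}$. It is an asymptotic count of exact arithmetic operations.

Among other approaches to (1), the sweeping preconditioner of Engquist and Ying [9] shows nearly linear cost in two-dimensional experiments. Stolk [18] developed a preconditioner based on phase space localization. Galkowski et al. [10] proved that Schwarz methods on a fixed decomposition reduce the error by $O(k^{-\infty})$ in a bounded number of steps for nontrapping media, but the subdomain problems have size comparable to the original one. The two-level theory in [11] needs a coarse problem with at least of order $k^d$ unknowns, and the nested method in [21] is analyzed under a contraction assumption. We know of no published proof of an $O(N)$ bound in this setting, even for a fixed tolerance.

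Our algorithm has three parts.

1. Two sweeps of generalized marching, as in Bank and Rose [1], reduce the problem to a skeleton of $O(N/\log N)$ points.
2. The inverse is split into a near field and a far field, in the spirit of [2]. The near field is applied on the skeleton by short FFTs.
3. The far field involves only wave packets near the characteristic set, and is computed in $O(N^{1-c})$ operations. Such packets were used to discretize (1) by Chaumont-Frelet, Dolean and Ingremeau [5]. We also use the sparsity of propagators in Gabor frames [6], repeated squaring of sparse propagators [7, 8], and beams [17] issuing from a transversal section [3].

Section 2 describes the schemes and states the main theorem. Section 3 treats marching and the near field, and Section 4 the far field. Section 5 completes the operation count and verifies the bound on the inverse for nontrapping media.

## 2 The discrete problem

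### 2.1 Compact schemes

Let $n$ be a power of two, $h=1/n$ and $N=n^d$. Grid functions are defined on $(h\mathbb Z/\mathbb Z)^d$ and carry the Euclidean norm. Let $k\ge1$ and $\kappa=kh\le\kappa_0$. Positive constants $c,C$ never depend on $h$ or $k$.

Put $T^su(x)=u(x+hs)$. After multiplication by $h^2$, the schemes under consideration have the form
$$A=\sum_{s\in S}\bigl(c_s+\kappa^2b_s(x)\bigr)T^s ,$$
with a fixed finite stencil $S\subset\mathbb Z^d$ and fixed numbers $c_s$. Define
$$\sigma(\xi)=-\sum c_se^{is\cdot\xi},\qquad a(x,\xi)=-\sigma(\xi)+\kappa^2\sum b_s(x)e^{is\cdot\xi},$$
$$P=\kappa^{-2}A,\qquad p(x,\eta)=\kappa^{-2}a(x,\kappa\eta)=p_0+ip_1,$$
where $p_0,p_1$ are real. The variable $\eta$ lies in $\mathbb R^d/(2\pi/\kappa)\mathbb Z^d$, and $|\eta|$ is its distance from zero. We assume the following.

- **(H1)** $\sigma$ is real and $c|\xi|^2\le\sigma(\xi)\le C|\xi|^2$ on $[-\pi,\pi]^d$. The $b_s$ are bounded in $C^\infty$, uniformly in $h$ and $k$.
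- **(H2)** $p_1\ge-C/k$.
- **(H3)** $|\nabla_\eta p_0|\ge c$ wherever $|p_0|\le c$.
- **(H4)** For some fixed $\nu\in\mathbb Z^d$ with $\nu_d=1$, the function $\nu\cdot s$ has a unique maximum point $s_*$ in $S$, and $|c_{s_*}+\kappa^2b_{s_*}|\ge c$.

To check these conditions for the usual schemes, put $z=\kappa^2V(x)$ and let $e_j$ be the elementary symmetric polynomials in the numbers $\sin^2(\xi_i/2)$. The second order scheme has $a=-4e_1+z$. For the sixth order schemes in three dimensions,
$$\sigma=4e_1-\tfrac83e_2+\tfrac{32}{15}e_3\ge\tfrac43e_1 .$$
The constant coefficient scheme of [19, 12] and the variable coefficient scheme of [20], written out in [13, (8)], have respectively
$$a=-\sigma+z\bigl(1+\tfrac4{45}e_2\bigr)-\tfrac{z^2}{12}+\tfrac{z^3}{360},\qquad 
a=-\sigma+z\bigl(1-\tfrac2{15}e_1+\tfrac8{45}e_2\bigr)-\tfrac{z^2}{20}+O(\kappa^2h).$$
The last remainder is smooth and collects the terms with derivatives of $V$.

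In all three cases the coefficient of $z$ is at least $3/5$, and $\operatorname{Im}z^j=O(|z|^{j-1})\operatorname{Im}z$. Moreover, in $C^2$ on bounded sets,
$$p=V(x)-|\eta|^2+O(\kappa).\tag{2}$$
Hence (H1)–(H3) hold if $\kappa_0$ is small enough, depending only on $V$. Condition (H4) holds with $\nu=s_*=(0,\dots,0,1)$ for the second order scheme. For the sixth order schemes take $\nu=s_*=(1,1,1)$, where the coefficient is $1/30$.

### 2.2 Boundary conditions

A cube with Dirichlet or Neumann conditions on each pair of opposite faces reduces to the periodic case by odd or even reflection, provided the even extension of $V$ is smooth. The hypotheses and operation counts then refer to the extended grid, which is $2^d$ times larger. The Sommerfeld-like boundary rows of [12] are not covered. Their role is played by the absorbing layer.

### 2.3 The order of a preconditioner

We use a norm version of the definition in [12], which does not need diagonalizability.

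**Definition 1.** A family of matrices $M$ is a *preconditioner of order $q$* if $\|AM-I\|\le Ch^q$.

For such $M$, the residuals of the iteration $u\mapsto u+M(f-Au)$, and hence those of right preconditioned GMRES, satisfy $\|r_j\|\le(Ch^q)^j\|r_0\|$.

We count arithmetic operations on complex numbers. In the set-up we also allow, and count, comparisons and evaluations of elementary functions. The usual multiplication by $A$ takes $W=(2|S|-1)N$ operations.

**Theorem 1.** *Assume (H1)–(H4) and, for some $\delta>0$,*
$$\|P^{-1}\|\le Ck^{2-\delta}.\tag{3}$$
*For every $q>0$ and $\theta>0$ there are $h_0,c_0>0$, independent of $k$, with the following property. If $h\le h_0$, there is a matrix $M$ with*
$$\|AM-I\|\le h^q$$
*which is set up from the entries of $A$ in $O(N^{1-c_0})$ operations and is applied to any vector in at most $2W+\theta N$ operations.*

In the proof we take $\delta\le1/2$ and $n$ sufficiently large.

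## 3 Marching and the near field

### 3.1 Reduction to a skeleton

Fix $K>0$ and let $m$ be the power of two in $[K\log n,2K\log n)$. The *level* of a grid point $x$ is $\nu\cdot x/h$ modulo $m$. Let $m_0=\max_S\nu\cdot s-\min_S\nu\cdot s$. The skeleton $\Gamma$ consists of the levels $0,\dots,m_0-1$, and $\Gamma'=\Gamma-hs_*$.

For $y\notin\Gamma$, the equation at $y-hs_*$ determines $u(y)$ from the $m_0$ preceding levels, by (H4). So we may prescribe $u$ on $\Gamma$ and $Au$ off $\Gamma'$, and recover $u$ in at most $W$ operations. Induction on the level gives
$$\|u\|\le C_*^m\bigl(\|u|_\Gamma\|+\|(Au)|_{\text{off }\Gamma'}\|\bigr).\tag{4}$$

Let $M_*$ be an approximate inverse of $A$, to be constructed below.

> **Algorithm 1.** Evaluation of $u=Mf$.
> 1. By marching, find $v$ with $v=0$ on $\Gamma$ and $Av=f$ off $\Gamma'$.
> 2. Compute $g=f-Av$, which is supported on $\Gamma'$.
> 3. Compute $M_*g$ on $\Gamma$ only.
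> 4. By marching, find $u$ with $u=M_*g$ on $\Gamma$ and $Au=f$ off $\Gamma'$.

**Lemma 1.** *We have $\|I-AM\|\le CC_*^{2m}\|I-AM_*\|$. Steps 1, 2 and 4 take at most $2W+O(N/m)$ operations.*

*Proof.* By (4), $\|g\|\le CC_*^m\|f\|$. The function $e=u-v-M_*g$ vanishes on $\Gamma$, and $Ae=g-AM_*g$ off $\Gamma'$. Thus $\|e\|\le C_*^m\|g-AM_*g\|$. The estimate follows from $f-Au=(g-AM_*g)-Ae$. The count follows from $\#\Gamma'=m_0N/m$. ∎

Fourier transforms on the skeleton are cheap. Consider a periodic cube with $\ell\ge m$ points per side, where $\ell$ is a power of two. Each level is a coset of a subgroup, and the coordinates $(x_1,\dots,x_{d-1},\nu\cdot x)$ identify this subgroup with $\mathbb Z_\ell^{d-1}\times\mathbb Z_{\ell/m}$. An FFT on it takes
$$O(\ell^dm^{-1}\log\ell)\tag{5}$$
operations. This is therefore the cost of a convolution from $\Gamma'$ to $\Gamma$. After the same amount of work, any requested Fourier coefficient of a function supported on $\Gamma$ or $\Gamma'$ is available in $O(1)$ operations. The transposed computation has the same cost.

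### 3.2 The near field

Fix $0<\gamma\le1/40$, and let $L$ be the power of two in $(n^\gamma/2,n^\gamma]$. Choose a constant $\tau>0$ with $\tau^{1/2}\sum_s\sup|c_s+\kappa^2b_s|\le1$. The result of $L$ steps of Landweber's iteration [14] is
$$B=\tau A^*\sum_{i<L}(I-\tau AA^*)^i,\qquad E=(I-\tau AA^*)^L,\qquad AB=I-E.\tag{6}$$

Write $B=\sum_{|s|\le CL}\beta_s(x)T^s$. For any real $y$, define $\beta_s(y)$ as the $(0,hs)$ entry of the same polynomial formed with the coefficients $b_s(\cdot+y)$. All its factors $I-\tau AA^*$ are contractions, so the product rule gives
$$|\partial^\alpha\beta_s|\le C_\alpha L^{|\alpha|+1}.\tag{7}$$
The same bound holds for the coefficients of $(I-\tau AA^*)^i$, $i\le L$.

**Lemma 2.** *For every $q'$ there is an operator $\widetilde B$ with $\|B-\widetilde B\|=O(h^{q'})$ whose block from $\Gamma'$ to $\Gamma$ is applied in at most $C_{q'}\gamma N/K$ operations. The constant $C_{q'}$ is independent of $\gamma$. The set-up takes $O(N^{3/4})$ operations.*

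*Proof.* Divide the grid into dyadic blocks with about $\sqrt n$ points per side. On each block, interpolate every $\beta_s$ by a tensor product polynomial, using $n_0$ equally spaced grid nodes per direction. By (7), the error in operator norm is $O(L^{d+1}(Ln^{-1/2})^{n_0})$. Since $L\le n^{1/40}$, it suffices to take $n_0$ depending only on $q'$ and $d$.

On each block, $\widetilde B$ is a sum of $n_0^d$ convolutions of range $CL$, each followed by multiplication by a Lagrange polynomial. Subdivide the block into cubes of side $L$. The output on such a cube is obtained from a periodic convolution on a cube of side $O(L)$. By (5), the total cost is at most $Cn_0^d(N/m)\log L$.

There are $O(N^{1/2})$ interpolation nodes. At each of them the row of $B$ is found from (6), and transformed, in $O(L^{d+1})$ operations. ∎

## 4 The far field

It remains to approximate $A^{-1}E$.

If $k<n^{1/10}$, we replace $k$ by $k'=n^{1/10}$ and $b_s$ by $(k/k')^2b_s$. This leaves $A$ unchanged and preserves (H1) and (H2). The new $P$ and $k$ satisfy $\|P^{-1}\|\le Ck^2$, but (H3) may be lost. We call this the *low frequency case*. From now on $n^{1/10}\le k\le\kappa_0n$, and so $L\le k^{1/4}$.

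Fix a small $\varepsilon>0$ and put
$$r=k^{-1/2+\varepsilon},\qquad\omega=k^{-1/2+2\varepsilon},\qquad H=1/\lceil k^\varepsilon\rceil .$$
We write $X\lesssim Y$ if $X\le Ck^{C_d\varepsilon}Y$, where $C_d$ depends only on $d$. A quantity is *negligible* if it is $O(k^{-j})$ for every $j$. All matrices have size polynomial in $k$, so uniformly negligible entries give a negligible norm.

### 4.1 Wave packets

Let $J$ be the power of two in $(\sqrt k/2,\sqrt k]$, and let $\ell=2n/J$. Fix an explicit real tensor product function $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(x-j)^2=1$. Let $\chi_j$ be the periodization of $\chi(Jx-j)$. For $\lambda=(j,l)\in\mathbb Z_J^d\times\mathbb Z_\ell^d$ put
$$z_\lambda=(x_\lambda,\eta_\lambda)=(j/J,\pi Jl/k),\qquad g_\lambda=\ell^{-d/2}\chi_je^{ik\eta_\lambda\cdot x},\qquad (Gf)_\lambda=\langle f,g_\lambda\rangle .$$
Parseval's identity on each window gives $G^*G=I$. Hence the map $X\mapsto\widehat X=GXG^*$ is multiplicative. The points $z_\lambda$ have spacing comparable to $k^{-1/2}$, so a ball of radius $Cr$ contains $\lesssim1$ of them.

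Define a thin and a thick shell by
$$\Lambda_t=\{\lambda:|p_0(z_\lambda)|\le t\omega\},\qquad\Theta_t=\{\lambda:\kappa^2|p_0(z_\lambda)|\le tL^{-1/4}\}.$$
Then $\Lambda_4\subset\Theta_1$. By (H1), $\eta$ is bounded where $p_0$ is bounded, so $\#\Lambda_4=O(k^d)$. Under (H3), the set $\{\eta:|p_0(x,\eta)|\le t\}$ has measure $O(t)$ for $t\le c$. In that case each window has $O(\omega k^{d/2})$ indices in $\Lambda_4$, and $\#\Lambda_4\lesssim k^{d-1/2}$.

For $t$ comparable to $L^{-1/4}$, the set $\{\xi:|\operatorname{Re}a(x,\xi)|\le t\}$ has measure $O(\sqrt t)$. Indeed, if $t\ge c\kappa^2$, which includes the low frequency case, it lies in $|\xi|\le C\sqrt t$. Otherwise its measure is $O(\kappa^{d-2}t)=O(\sqrt t)$. Consequently
$$\#\Theta_2\le CNL^{-1/8}.\tag{8}$$
The shells can be listed at a cost of the same order. To do so, first discard frequency cubes of side $L^{-1/4}$ by the Lipschitz bound for $a$, and then test the remaining indices.

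**Lemma 3.** *(a) Let $X=\sum_{|s|\le CL}\beta_sT^s$ with $|\partial^\alpha\beta_s|\le C_\alpha k^{C+|\alpha|/2}$. Then $\widehat X_{\mu\lambda}$ is negligible if $\operatorname{dist}(z_\lambda,z_\mu)>r$. If $X$ is a polynomial of bounded degree in $A$ and $A^*$, each remaining entry can be computed with negligible error in $\lesssim1$ operations.*

*(b) $\widehat E$ is negligible outside $\Theta_1\times\Theta_1$.*

*Proof.* (a) For $\lambda=(j,l)$ and $\mu=(j',l')$, the entry equals
$$\sum_se^{i\kappa s\cdot\eta_\lambda}\,\ell^{-d}\sum_x\beta_s(x)\chi_j(x+hs)\chi_{j'}(x)e^{i\pi J(l-l')\cdot x}.$$
It vanishes unless $\operatorname{dist}(x_\lambda,x_\mu)\le Ck^{-1/2}$. The product $\beta_s\chi_j(\cdot+hs)\chi_{j'}$ is smooth on the scale $1/J$. Its Fourier coefficients on the window therefore have a negligible sum over indices of size at least $ck^\varepsilon$. Poisson summation proves the first claim. It also shows that, when $l-l'=O(k^\varepsilon)$ modulo $\ell$, the mean over the window can be replaced by the mean over a dyadic subgrid with about $k^{2\varepsilon}$ points per side.

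(b) Call $\ell^{-d/2}e^{ik\eta_\lambda\cdot x}\phi(\sqrt k(x-x_\lambda))$ a *packet at $z_\lambda$* if $\phi$ lies in a bounded subset of $C_c^\infty$. Put $a_\lambda=a(x_\lambda,\kappa\eta_\lambda)$. By Taylor's formula, $\sqrt k(A-a_\lambda)$ and its adjoint map packets to packets. Thus
$$\|(AA^*-|a_\lambda|^2)^jg_\lambda\|\le C_jk^{-j/2}.$$
If $\lambda\notin\Theta_1$, then $|a_\lambda|^2>L^{-1/2}$. The spectral component of $g_\lambda$ on which $AA^*\le L^{-1/2}/2$ then has norm $O((L/k)^{j/2})$ for every $j$. On the complementary subspace, $\|E\|\le\exp(-\tau L^{1/2}/2)$. So $Eg_\lambda$ is negligible. Since $E$ is Hermitian, (b) follows. ∎

Let $\Pi$ be the coordinate projection onto $\Lambda_1$. Let $D$ be diagonal, with entries $1/p(z_\lambda)$ off $\Lambda_1$ and zero on $\Lambda_1$. Put $R=G^*DG$.

**Lemma 4.** *We have $\|R\|\le k^{1/2}$ and $\|PR+G^*\Pi G-I\|\le Ck^{-2\varepsilon}$.*

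*Proof.* The first bound follows from $\|D\|\le1/\omega$. Let $y=DGf$. Then $Rf=\sum_j\chi_jv_j$, where $v_j=\ell^{-d/2}\sum_ly_{jl}e^{i\pi Jl\cdot x}$. Let $P_j$ be $P$ with coefficients frozen at $j/J$. By the choice of $D$,
$$\sum_j\chi_jP_jv_j=f-G^*\Pi Gf.$$
For $A_0=\sum c_sT^s$ we have $\sum c_s=0$, and so
$$A_0(\chi_jv_j)-\chi_jA_0v_j=\sum_sc_s(T^s\chi_j-\chi_j)(T^sv_j-v_j)+(A_0\chi_j)v_j .$$
Here $T^s\chi_j-\chi_j=O(h\sqrt k)$ and $A_0\chi_j=O(h^2k)$. Also, $b_s$ varies by $O(k^{-1/2})$ on a window. Parseval's identity gives
$$\|P(\chi_jv_j)-\chi_jP_jv_j\|^2\le Ck^{-1}\sum_l(1+|\eta_{jl}|)^2|y_{jl}|^2 .$$
These errors have supports of bounded overlap. By (H1), $(1+|\eta|)/|p|\le C/\omega$ off $\Lambda_1$. Summation in $j$ proves the lemma. ∎

### 4.2 Propagation along discrete rays

Put $Q=kP$ and $U(t)=e^{itQ}$. The *rays* are the solutions of
$$\dot x=-\nabla_\eta p_0,\qquad\dot\eta=\nabla_xp_0,$$
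and $z_\lambda(t)$ is the ray starting at $z_\lambda$. The flow preserves $p_0$ and has bounded speed on $\{|p_0|\le1\}$. It is uniformly bi-Lipschitz for bounded times, since the second derivatives of $p_0$ are bounded.

The next estimate is a discrete version, with absorption, of a familiar property of propagators (see [6]).

**Lemma 5.** *For fixed $t_*$ and $j$, and for $0\le t\le t_*$, we have $\|U(t)\|\le C$ and*
$$|\langle U(t)g_\lambda,g_\mu\rangle|\le C\bigl(1+\sqrt k\operatorname{dist}(z_\lambda(t),z_\mu)\bigr)^{-j}\qquad(\lambda\in\Lambda_4).$$

*Proof.* Write $\operatorname{Op}(\beta)=\sum\beta_sT^s$ for $\beta=\sum\beta_s(x)e^{i\kappa s\cdot\eta}$. Let $\mathcal A$ denote any such operator with a bounded stencil and with coefficients bounded in $C^\infty$, uniformly in $h,k,t$.

*Dissipation.* Operators of this class satisfy the Lax–Nirenberg inequality [15]:
$$\beta\ge0\quad\Longrightarrow\quad\operatorname{Re}\langle\operatorname{Op}(\beta)v,v\rangle\ge-Ch\|v\|^2.\tag{9}$$
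On our grid it can be seen as follows. Take a real even $\phi\in C_c^\infty$ with $\int\phi^2=1$, and put $\phi_y(x)=h^{-d/4}\phi((x-y)/\sqrt h)$. The operator $\int\phi_y\operatorname{Op}(\beta(y,\cdot))\phi_y\,dy$ is nonnegative. Its coefficients are $\int\beta_s(y)\phi_y(x)\phi_y(x+hs)\,dy=\beta_s(x)+O(h)$, by symmetry about $x+hs/2$.

The function $p_1+C/k$ is nonnegative and has bounded second derivatives. Hence $|\partial p_1|^2\le C'(p_1+C/k)$ for each first derivative $\partial$. Products and adjoints of operators of class $\mathcal A$ correspond to products and conjugates of symbols up to $O(h)$, and $h\le\kappa_0/k$. Since $A_0$ is Hermitian, (9) gives
$$k\|\operatorname{Op}(\partial p_1)v\|^2\le C\mathcal D(v),\qquad\mathcal D(v):=\operatorname{Im}\langle Qv,v\rangle+C''\|v\|^2.\tag{10}$$
In particular $\mathcal D\ge0$, so $\|U(t)\|\le e^{C''t}$.

*Commutators.* For $1\le l\le d$ let $\zeta_l=e^{2\pi ix_l}$ and $\zeta_{d+l}=\kappa^{-1}(e^{i\kappa\eta_l}-1)$. Then $|\zeta(z)-\zeta(z')|$ is comparable to $\operatorname{dist}(z,z')$. With $z=z_\lambda(t)$, put
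$$Z_l=\sqrt k\bigl(\operatorname{Op}(\zeta_l)-\zeta_l(z)\bigr),\qquad 1\le l\le2d.$$
Direct calculation gives $[Z_l,\mathcal A]=k^{-1/2}\mathcal A$. Taking divided differences one variable at a time gives, for $\operatorname{Op}(\beta)$ of class $\mathcal A$,
$$\operatorname{Op}(\beta)=\beta(z)+k^{-1/2}\sum_l\mathcal AZ_l.\tag{11}$$
Expansion of $e^{2\pi ihs_l}-1$ and of the first differences of $b_s$ yields
$$ik[P,\operatorname{Op}(\zeta_l)]=\operatorname{Op}(\{p,\zeta_l\})+k^{-1}\mathcal A,\qquad\{p,\zeta\}=\nabla_\eta p\cdot\nabla_x\zeta-\nabla_xp\cdot\nabla_\eta\zeta .$$
Since $\sum_sc_ss=0$, the operator $\operatorname{Op}(\{p,\zeta_l\})$ has the form $\mathcal A+\sum_{l'}\mathcal A\operatorname{Op}(\zeta_{d+l'})$. As $\zeta(z)$ is bounded, (11) holds for it too. Along the ray, $\frac d{dt}\zeta_l(z)=-\{p_0,\zeta_l\}(z)$. Therefore
$$[\partial_t-iQ,Z_l]=-i\sqrt k\{p_1,\zeta_l\}(z)+\sum_{l'}\mathcal AZ_{l'}+\mathcal A.\tag{12}$$
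The first term is a scalar. By (10) and (11), it is controlled by
$$\sqrt k\,|\nabla p_1(z)|\,\|v\|\le C\mathcal D(v)^{1/2}+C\sum_l\|Z_lv\|.\tag{13}$$

*Energy estimate.* Let $u=U(t)g_\lambda$, and let $Z^\alpha$ run over all products of at most $j$ of the $Z_l$. Put $\mathcal E=\sum\|Z^\alpha u\|^2$ and $\mathcal D_*=\sum\mathcal D(Z^\alpha u)$. When (12) is applied to $Z^\alpha$, the scalar term multiplies products of length at most $j-1$. So (13) gives
$$\mathcal E'\le-2\mathcal D_*+C\mathcal E+C\mathcal D_*^{1/2}\mathcal E^{1/2}\le C\mathcal E .$$
At $t=0$, the $Z_l$ and their adjoints map packets at $z_\lambda$ to packets. Hence $\mathcal E(t)\le C$.

Finally, let $Z_l^\mu$ be defined with $z_\mu$ in place of $z$. Then $Z_l-Z_l^\mu$ is the scalar $\sqrt k(\zeta_l(z_\mu)-\zeta_l(z))$. Expand $\langle(Z_l-Z_l^\mu)^ju,g_\mu\rangle$ and move the powers of $Z_l^\mu$ onto $g_\mu$. Every term is bounded, which proves the lemma. ∎

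Thus, for $\lambda\in\Lambda_4$, the entry $\widehat U(t)_{\mu\lambda}$ is negligible unless $\operatorname{dist}(z_\lambda(t),z_\mu)\le r$. In that case $|p_0(z_\mu)-p_0(z_\lambda)|\le Cr$.

### 4.3 A coarse space of beams

Fix an integer $t_*\ge5$ with $(t_*-1)\varepsilon\ge d/2+2$. Define
$$\Phi_1=\int_0^1U(t)\,dt,\qquad\Psi_1=-i\int_0^1(1-t)U(t)\,dt,\qquad\Phi=\Phi_1^{t_*},\qquad\Psi=\Psi_1\sum_{j<t_*}\Phi_1^j .$$
Since $Q\Phi_1=-i(U(1)-I)$ and $Q\Psi_1=I-\Phi_1$, we have
$$Q\Psi=I-\Phi,\qquad\|Q^j\Phi\|\le C\quad(j\le t_*).\tag{14}$$
Also $\Phi=\int\psi U\,dt$ and $Q\Phi=i\int\psi'U\,dt$, where $\psi$ is a B-spline supported in $[0,t_*]$.

Each $\Phi g_\mu$ is a beam concentrated along a ray. We keep only the beams that start on a transversal section. By (H3), choose $c_1>0$ so that $\max_l|\partial_{\eta_l}p_0|\ge2c_1$ on the thin shell. Let
$$\Sigma=\{\mu\in\Lambda_2:\ \operatorname{dist}(x_{\mu,l},H\mathbb Z)\le r\text{ and }|\partial_{\eta_l}p_0(z_\mu)|\ge c_1\text{ for some }l\}.$$
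Only a fraction $O(r/H)$ of the windows is involved, so $\#\Sigma\lesssim k^{d-1}$. In the low frequency case take $\Sigma=\Lambda_2$ instead. Let $Y$ consist of the columns of $\widehat{Q\Phi}$ with indices in $\Sigma$. In both cases $\|Y\|\le C$.

**Lemma 6.** *Outside the low frequency case, $\|Y\|\lesssim k^{-1/4}$. The matrix $Y$ is negligible off a pattern whose rows lie in $\Lambda_3$ and have $\lesssim1$ entries each. Each column of this pattern shares rows with $\lesssim1$ other columns.*

*Proof.* Consider a ray in $\{|p_0|\le1\}$ for $|t|\le t_*$. Divide this time range into $O(1)$ intervals on which each $\dot x_l$ varies by at most $c_1/4$. Suppose the ray is within $Cr$ of some $z_\mu$, $\mu\in\Sigma$. Then for some $l$ we have $\operatorname{dist}(x_l,H\mathbb Z)=O(r)$, and $c_1/4\le|\dot x_l|\le C$ on the whole interval containing that time. All such times are therefore covered by $O(1/H)$ intervals of length $O(r)$. They have measure $\lesssim k^{-1/2}$, and $\lesssim1$ indices $\mu$ occur.

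Take as the pattern all $(\lambda,\mu)$ with $\operatorname{dist}(z_\mu(t),z_\lambda)\le r$ for some $t\in[0,t_*]$. Off this pattern,
$$Y_{\lambda\mu}=i\int\psi'(t)\langle U(t)g_\mu,g_\lambda\rangle\,dt$$
is negligible by Lemma 5. On it, $\operatorname{dist}(z_\mu,z_\lambda(-t))\le Cr$. The first paragraph, applied to the ray through $z_\lambda$, bounds the number of entries in a row. It also shows that the absolute row sums are $\lesssim k^{-1/2}$. The absolute column sums are $\lesssim1$, so Schur's test gives the norm bound.

If the columns $\mu,\mu'$ share a row, then $z_{\mu'}$ is within $Cr$ of $z_\mu(t)$ for some $|t|\le t_*$. The first paragraph applies once more. ∎

**Lemma 7.** *For every grid function $w$ there is $y\in\mathbb C^\Sigma$ with*
$$\|y\|\lesssim k^{1/4}\|w\|,\qquad\|GQ\Phi w-Yy\|\le Ck^{-2}\|w\|.$$

*Proof.* By Lemma 4, $PR+G^*\Pi G$ has an inverse of norm at most 2. Using this four times, we write
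$$w=\sum_{j=0}^3P^jG^*y^{(j)}+P^4w_4,\qquad\|y^{(j)}\|\le Ck^{j/2}\|w\|,\quad\|w_4\|\le Ck^2\|w\|,$$
with each $y^{(j)}$ supported in $\Lambda_1$. By (14), $\|Q\Phi P^4w_4\|\le Ck^{-2}\|w\|$.

Let $\lambda\in\Lambda_1$. Some coordinate $x_l$ of its ray has initial speed at least $2c_1$. It therefore crosses $H\mathbb Z$ at $t_*-1$ successive times $t_\alpha\in[0,CH]$, separated by at least $cH$. Every $\mu$ with $\operatorname{dist}(z_\mu,z_\lambda(t_\alpha))\le r$ belongs to $\Sigma$. In the low frequency case the times $t_\alpha=\alpha H$ have this last property.

By (14), the function $v(t)=Q\Phi U(t)g_\lambda$ has bounded derivatives up to order $t_*-1$, and $Q\Phi P^jg_\lambda=(ik)^{-j}v^{(j)}(0)$. Differentiation of the Lagrange interpolant at the $t_\alpha$ gives weights $d_{j\alpha}(\lambda)=O((kH)^{-j})$ with
$$Q\Phi P^jg_\lambda=\sum_\alpha d_{j\alpha}(\lambda)\,Q\Phi U(t_\alpha)g_\lambda+O\bigl((kH)^{-j}H^{t_*-1}\bigr).$$
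Multiply by $y^{(j)}_\lambda$ and sum. As $\#\Lambda_1=O(k^d)$ and $k^{1/2}H\ge1$, the remainders contribute at most $Ck^{d/2}H^{t_*-1}\|w\|\le Ck^{-2}\|w\|$.

Now put
$$y=\sum_{j,\lambda,\alpha}y^{(j)}_\lambda d_{j\alpha}(\lambda)\,[GU(t_\alpha)g_\lambda],$$
where the brackets retain only the entries within distance $r$ of $z_\lambda(t_\alpha)$. The omitted entries are negligible, and $y$ is supported in $\Sigma$.

The matrix acting on $y^{(j)}$ in this formula has entries $O((kH)^{-j})$, with $\lesssim1$ of them in each column. Row $\mu$ has $\lesssim k^{1/2}$ entries, since $z_\lambda$ must lie within $Cr$ of a bounded segment of the backward ray from $z_\mu$. Schur's test gives the bound for $\|y\|$. ∎

The vector $y$ of Lemma 7 is used only in the analysis. The algorithm finds its own coefficients by the semi-iterative least squares method of [4, 16].

Let $Y_0\ge2\|Y\|$ be the upper bound supplied by Lemma 6, or a constant in the low frequency case. For an integer $j_*$, define polynomials $\varrho$ and $\varphi$ by
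$$\varrho(Y_0^2\sin^2\vartheta)=\frac{\sin(2j_*+1)\vartheta}{(2j_*+1)\sin\vartheta},\qquad\varrho(t)=1-t\varphi(t).$$
On $[0,Y_0^2]$ we have $|\varrho|\le1$ and $\sqrt t\,|\varrho(t)|\le Y_0/(2j_*+1)$. Put
$$M_0=R+k\bigl(\Psi+\Phi G^*\varphi(Y^*Y)Y^*G\Phi\bigr)G^*\Pi G.\tag{15}$$

**Lemma 8.** *One can choose $j_*\lesssim k^{1-\delta}$, or $j_*\lesssim k^{5/4}$ in the low frequency case, so that $\|PM_0-I\|\le Ck^{-2\varepsilon}$.*

*Proof.* Let $\|f\|=1$, $f_1=G^*\Pi Gf$ and $v=G\Phi f_1$. By (14),
$$PM_0f=PRf+f_1-G^*\varrho(YY^*)v .$$
In view of Lemma 4, it suffices to bound the last term. Lemma 4 and the bound $\|\Phi PR\|\le Ck^{-1/2}$ give $\|v-G\Phi f\|\le Ck^{-2\varepsilon}$. Apply Lemma 7 to $w=Q^{-1}f$, whose norm is $O(k)$. We obtain $y$ with $\|v-Yy\|\le Ck^{-2\varepsilon}$. Hence
$$\|\varrho(YY^*)v\|\le Ck^{-2\varepsilon}+\frac{Y_0\|y\|}{2j_*+1}.$$
By (3) and Lemmas 6 and 7, $Y_0\|y\|\lesssim k^{1-\delta}$. In the low frequency case, $Y_0\|y\|\lesssim k^{5/4}$. Take $j_*$ larger than the relevant bound by a factor $k^{2\varepsilon}$. ∎

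### 4.4 Sparse implementation

**Lemma 9.** *Let $\varepsilon$ be small enough in terms of $d,\gamma,\delta$. There is $c_0>0$ such that, for every $q'$, there is a matrix $F$ supported on $\Theta_2\times\Theta_2$ with*
$$\|AG^*FG-E\|=O(h^{q'}).$$
*Its set-up and each application take $O(N^{1-c_0})$ operations.*

*Proof.* By Lemma 8, for a sufficiently large fixed $i_*$ the operator
$$M_1=\kappa^{-2}M_0\sum_{i<i_*}(I-PM_0)^iE$$
satisfies $\|AM_1-E\|=O(h^{q'})$. We approximate $\widehat M_1$. By (15),
$$\widehat M_0=\widehat ID\widehat I+k\bigl(\widehat\Psi+\widehat\Phi\,\varphi(Y^*Y)Y^*\widehat\Phi\bigr)\Pi\widehat I .$$
So $\widehat M_1$ is built from a bounded number of factors. Their norms are polynomially bounded in $k$; for $\varphi$ this follows from Markov's inequality. It suffices to apply each factor with error $O(k^{-j})$, where $j$ is fixed but as large as needed.

By Lemma 3(b), the input and output of $\widehat E$ may be restricted to $\Theta_1$. The factors $\widehat P$ and $\widehat I$ move indices by at most $r$, up to negligible terms. The factors that follow $\Pi$ in $\widehat M_0$ act within $\Lambda_3$. Hence all intermediate vectors may be restricted to $\Theta_2$. By Lemma 3(a), the matrices $\widehat P$, $\widehat I$ and $D$ are formed and applied there in $\lesssim\#\Theta_2$ operations.

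*Repeated squaring.* Let $\tilde v'$ retain a prescribed number of the largest entries of $\tilde v$. If $v'$ has at most that number of nonzero entries, then $\|\tilde v'-\tilde v\|\le\|v'-\tilde v\|$. So for every $v$,
$$\|\tilde v'-v\|\le2\|\tilde v-v\|+\|v'-v\|.\tag{16}$$

Let $X_{i+1}=X_i^2$ for $O(\log k)$ values of $i$, with $\|X_i\|\le C$. Let $\mathcal I_0\supset\mathcal I_1\supset\cdots$ be index sets with two properties:

- the columns of $X_i$ indexed by $\mathcal I_i$ have $\lesssim1$ non-negligible entries;
- for the columns indexed by $\mathcal I_{i+1}$, these entries lie in rows of $\mathcal I_i$.

Given a sparse approximation to the columns $\mathcal I_i$ of $X_i$, square it, keep the columns $\mathcal I_{i+1}$, and retain the largest $\lesssim1$ entries in each. This takes $\lesssim\#\mathcal I_0$ operations. By (16), the Frobenius errors satisfy $\epsilon_{i+1}\le C\epsilon_i+\text{negligible}$, as long as $\epsilon_i\le1$. The total amplification is a fixed power of $k$, which is offset by a more accurate start.

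We use this procedure twice.

- With $X_0=G(I-\tau AA^*)G^*$ and shells decreasing from $\Theta_2$ to $\Theta_1$, it gives $\widehat E$. The two properties follow from (7) and Lemma 3(a).
- With $X_0=\widehat U(h^2)$ and shells decreasing from $\Lambda_4$ to $\Lambda_3$, it gives the columns $\Lambda_3$ of $\widehat U(t)$ for $t=h^2,2h^2,4h^2,\dots,1$. Here the properties follow from Lemma 5. Since $U(h^2)=e^{iA/k}$, the start is computed from a Taylor polynomial of fixed degree by Lemma 3(a).

There is room for the nested shells because $r\log k=o(\omega)$ and $\omega=o(L^{-1/4})$.

*Time integrals.* Put $I_0(t)=\int_0^tU(s)\,ds$ and $I_1(t)=\int_0^t(t-s)U(s)\,ds$. Then
$$I_0(2t)=(I+U(t))I_0(t),\qquad I_1(2t)=(I+U(t))I_1(t)+tI_0(t).$$
At $t=h^2$ these operators are again given by Taylor polynomials. Hence $\widehat\Phi$, $\widehat\Psi$ and $\widehat{Q\Phi}$ are applied to a vector supported in $\Lambda_2$ by $O(\log k)$ sparse products, with polynomial amplification of errors. The exact intermediate vectors are combinations of propagations over times in $[0,t_*]$, so they are negligible outside $\Lambda_3$. The cost is $\lesssim\#\Lambda_3$.

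*The coarse problem.* Suppose first that we are outside the low frequency case. To compute column $\mu$ of $Y$, apply the preceding step to the $\mu$th unit vector. Each intermediate vector is negligible outside the $\lesssim k^{1/2}$ indices within $r$ of the ray from $z_\mu$. We truncate to that many entries after each product, using (16). All columns together cost $\lesssim k^{d-1/2}$ operations.

Next delete the computed entries that are smaller than twice their error bound. The remaining matrix $\widetilde Y$ is supported on the pattern of Lemma 6, and it still approximates $Y$ to any prescribed order. Therefore $\widetilde Y^*\widetilde Y$ is formed in $\lesssim k^{d-1/2}$ operations and has $\lesssim k^{d-1}$ nonzero entries. By the Chebyshev recurrence, $\varphi(\widetilde Y^*\widetilde Y)$ is applied in $\lesssim j_*k^{d-1}\lesssim k^{d-\delta}$ operations.

Replacing $Y$ by $\widetilde Y$ is harmless. Indeed, Hermitian matrices with spectra in $[0,Y_0^2]$ satisfy
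$$\|\varphi(X)-\varphi(X')\|_F\le\max_{[0,Y_0^2]}|\varphi'|\,\|X-X'\|_F,$$
and Markov's inequality bounds this maximum by a fixed power of $k$.

In the low frequency case we treat the same matrices, of order $O(k^d)$, as dense. The cost is $\lesssim k^{4d}=N^{2/5}$.

These computations define a linear map $F$, because truncation by size occurs only in the set-up. By (8), the total cost is
$$\lesssim NL^{-1/8}+k^{d-\delta}+N^{2/5}.$$
For small $\varepsilon$ this is $O(N^{1-c_0})$. ∎

## 5 Convergence analysis and operation count

### 5.1 Proof of Theorem 1

In Algorithm 1 take $M_*=\widetilde B+G^*FG$. By (6) and Lemmas 2 and 9, $\|I-AM_*\|=O(h^{q'})$.

The input $g$ of Step 3 is supported on $\Gamma'$, and only the entries of $Gg$ in $\Theta_2$ are needed. By (5), applied on each window, they are found in $O((N/m)\log n+\#\Theta_2)$ operations. The same count holds for evaluating $G^*FGg$ on $\Gamma$ once $FGg$ is known. Each of these transforms is performed only once. Thus Step 3 costs at most
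$$\frac{C_1N}K+\frac{C_{q'}\gamma N}K+O(N^{1-c_0}),$$
where $C_1$ depends only on $d$, $S$ and $\nu$.

We choose the parameters in the following order.

1. Put $K=4C_1/\theta$.
2. Put $q'=q+1+4K\log C_*$.
3. Take $\gamma\le1/40$ with $C_{q'}\gamma\le C_1$.
4. Choose $\varepsilon$ as in Lemma 9.

Lemma 1 now gives $\|I-AM\|=O(h^{q+1})$, and the cost of Algorithm 1 is at most $2W+\theta N/2+o(N)$. For small $h$ these are the bounds of the theorem. The set-up is bounded by Lemmas 2 and 9, after decreasing $c_0$ if necessary. ∎

### 5.2 Nontrapping media

**Theorem 2.** *Assume (H1) and (H2). Suppose that, for some fixed $c,t_0>0$, every ray starting in $\{|p_0|\le c\}$ reaches $\{p_1\ge c\}$ by time $t_0$. Then $\|P^{-1}\|\le Ck$ for all sufficiently large $k$, uniformly in $h\le\kappa_0/k$.*

*Proof.* Lemmas 4 and 5 use only (H1), (H2) and the largeness of $k$, so we apply them with the original $k$. Let $\lambda\in\Lambda_1$ and $u=U(t)g_\lambda$. The proof of Lemma 5 gives $\|Z_lu\|\le C$. By (11),
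$$\frac d{dt}\|u\|\le-k\,p_1(z_\lambda(t))\|u\|+C\sqrt k .$$
On a subinterval of $[0,t_0+1]$ of fixed length we have $p_1(z_\lambda(t))\ge c/2$. At its end $\|u\|\le Ck^{-1/2}$, and this bound persists until $t=t_0+1$.

Taking the geometric mean of this bound and that of Lemma 5 gives
$$|\widehat U(t_0+1)_{\mu\lambda}|\le Ck^{-1/4}\bigl(1+\sqrt k\operatorname{dist}(z_\lambda(t_0+1),z_\mu)\bigr)^{-2d-1}.$$
The flow is bi-Lipschitz, so Schur's test yields $\|U(t_0+1)G^*\Pi\|\le Ck^{-1/4}$. The operator
$$R'=R-ik\int_0^{t_0+1}U(t)\,dt\;G^*\Pi G$$
has norm $O(k)$. By Lemma 4,
$$PR'=PR+G^*\Pi G-U(t_0+1)G^*\Pi G=I+o(1).$$
Hence $P$ is invertible and $\|P^{-1}\|\le Ck$. ∎

Call $V$ *nontrapping* if every solution of $\dot x=2\eta$, $\dot\eta=\nabla\operatorname{Re}V$ with $|\eta|^2=\operatorname{Re}V(x)$ enters $\{\operatorname{Im}V>0\}$ in forward time.

**Corollary 1.** *Let $d=3$, and let $V$ be smooth and nontrapping, with $\operatorname{Re}V>0$ and $\operatorname{Im}V\ge0$. There is $\kappa_0>0$ such that the following holds for every $q$ and all sufficiently large $k$. On every dyadic periodic grid with $kh\le\kappa_0$, the sixth order compact system with an arbitrary right-hand side is solved to relative residual $h^q$ in at most $107N$ operations, set-up included.*

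*Proof.* By compactness, the rays with $|\operatorname{Re}V-|\eta|^2|$ small reach a set $\{\operatorname{Im}V\ge c\}$ in bounded time. By (2), the hypothesis of Theorem 2 holds for small $\kappa_0$. This gives (3). Apply Theorem 1 with $W=53N$ and $\theta=1/2$, noting that $h\le\kappa_0/k$. ∎

The corollary covers both a fixed number of points per wavelength and the refinement $k^7h^6=\text{const}$ used to control pollution.

Condition (3) also allows trapping. For the second order scheme, $\operatorname{Im}\langle Pu,u\rangle=\langle(\operatorname{Im}V)u,u\rangle$. So (3) holds whatever the rays do, once an absorption $\operatorname{Im}V\ge k^{\delta-2}$ is present. For the sixth order schemes, (9) gives the same conclusion when $\operatorname{Im}V\ge Ch+k^{\delta-2}$.

## 6 Conclusions

For smooth media satisfying (3), compact Helmholtz schemes have preconditioners of every order, uniformly in the wavenumber. The fall in the iteration count observed in [12] can therefore be obtained in three dimensions, for every right-hand side, while $k$ grows in proportion to $1/h$. In the limit one iteration is enough, and its cost is arbitrarily close to that of two multiplications by the matrix.

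The result concerns complexity. The threshold $h_0$ given by the proof is very small, and we have made no rounding error analysis or numerical test. By (4), marching amplifies data by at most $n^{O(K)}$, with $K=O(1/\theta)$. If $K$ is taken small instead, the same proof gives cost $O(N)$ with a marching amplification below any prescribed positive power of $n$. Discontinuous coefficients, obstacles and Sommerfeld-like boundary rows are not treated here.
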